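# A Characterization of Uncertainty Measures for the Quantum Dempster-Shafer Theory under a Conditioning Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmanec's requirements for a measure of uncertainty are carried over to evidence whose finitely many focal elements are subspaces of a finite-dimensional Hilbert space. One requirement on conditioning is added, which says nothing new when all events commute. The measures satisfying these requirements are shown to be exactly the averages of an explicit family $AU_t$, $0\le t\le\infty$, and the averaging distribution is unique. All of them reduce to $AU$ on classical evidence. The smallest is the maximal von Neumann entropy, and a third normalization singles it out. Without the added requirement, both the characterization and the minimality fail.

## 1 Introduction

In the Dempster-Shafer Theory (DST), the measure $AU$ assigns to a belief function the largest Shannon entropy compatible with it [11]. Harmanec [10] listed eight requirements for a measure of uncertainty, proved that $AU$ is the smallest measure meeting them, and asked whether they determine it. The approach was later extended to credal sets [5].

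The requirements make sense outside Boolean algebras. One can replace sets by subspaces of a Hilbert space and Cartesian products by tensor products. A body of evidence then says that, with given probabilities, a quantum system lies in given subspaces. (For belief functions on lattices see [9], and for a different link between DST and subspaces see [22].) The obvious candidate for a measure is the largest compatible von Neumann entropy. This paper asks what the requirements determine in that setting.

The obvious candidate turns out to be neither the only solution nor the smallest one. After adding one inequality on conditioning, however, I can describe all solutions. For measures defined on all finitely supported assignments on all finite-dimensional spaces, they are exactly

$$\mathcal U(m)=\int_{[0,\infty]}AU_t(m)\,d\mu(t),\qquad AU_t(m)=\inf_{\sigma}\sum_A \frac{m(A)}t\log\|P_A\sigma^{-t}P_A\|.$$

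Here $\mu$ is a probability measure, $\sigma$ ranges over positive definite density operators, $P_A$ projects onto $A$, and $t=0,\infty$ are taken as limits. The parameter has no effect when the focal elements commute. On superpositions it produces every Rényi entropy between those of Shannon and Hartley. The theorem is not a statement about measures defined on classical frames only.

The closest earlier characterization is that of Ochs [17], who extended the theorem of Aczél, Forte and Ng [1] to density operators. Here the measure is not assumed to depend only on a density operator, even when all focal elements are lines.

Several ingredients have precedents. The definition of $AU_t$ uses Campbell's exponential code length [6], whose quantum forms appear in [2, 4]. For lines, $AU_t$ is the Petz-Augustin information of order $1+t$, and the use of a fixed-point equation to prove additivity comes from that literature [7, 15]. The coding arguments build on typical subspaces [18], on codes of pure states [12, 21], and on the barrier method of [20]. The passage from a large-sample comparison to an integral representation follows [16]. Rényi entropies of the same orders also govern asymptotic conversions of entangled pure states [13]. The main new step is Theorem 9, which turns the coding results into an inequality for an arbitrary measure.

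## 2 Notation and Basic Definitions

A *frame* is a nonzero finite-dimensional complex Hilbert space $X$. Logarithms have base 2. A *state* is a positive semidefinite operator $\rho$ of trace one, and its entropy is $H(\rho)=-\operatorname{tr}\rho\log\rho$.

A *basic probability assignment* (briefly, an *assignment*) on $X$ is a finitely supported probability distribution $m$ on the nonzero subspaces of $X$. The subspaces of positive mass are its *focal elements*. I identify $m$ with a random subspace $S$ of law $m$, and write $\mathbb E$ for expectation. All random objects take finitely many values.

The product $m\otimes m'$ is the law of $S\otimes S'$ for independent $S,S'$, and $S^{(n)}$ has law $m^{\otimes n}$. The first *marginal* of $A\subseteq X_1\otimes X_2$ is the smallest subspace $A{\downarrow}1$ with $A\subseteq(A{\downarrow}1)\otimes X_2$. The second is defined likewise, and $A\subseteq(A{\downarrow}1)\otimes(A{\downarrow}2)$.

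A state is *compatible* with $m$ if it equals $\sum_A m(A)\rho_A$, where each $\rho_A$ is a state supported in $A$. An assignment is *classical* if its focal elements are spanned by subsets of one orthonormal basis. It is then an ordinary assignment of DST. By Dempster's theorem [8], its diagonal compatible states are the distributions dominating its belief function, so their largest entropy is $AU(m)$.

For a Hermitian operator $Q$, put

$$\lambda(Q,A)=\max\{\langle\psi,Q\psi\rangle:\psi\in A,\ \|\psi\|=1\}.$$

This is the largest eigenvalue of the *compression* $P_AQ|_A$. For positive operators it is multiplicative under tensor products. Vectors $(u_j)_{j\in C}$ are called *$\gamma$-independent* if $\|\sum a_ju_j\|^2\ge\gamma\sum|a_j|^2$ for all scalars $a_j$.

I use the following standard facts [3, 19].

- *Interlacing.* Compression does not raise the $k$-th largest eigenvalue and does not lower the $k$-th smallest.
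- *Perturbation.* The right derivative of $\lambda(Q+\varepsilon B,A)$ at zero is the maximum of $\langle u,Bu\rangle$ over the unit vectors $u\in A$ attaining $\lambda(Q,A)$.
- *Cross entropy.* The function $-\operatorname{tr}\rho\log\sigma$ is convex in the state $\sigma>0$, with infimum $H(\rho)$.
- *Minimax.* Suppose a continuous function is concave in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set. Then the maximum over the first commutes with the infimum over the second.

## 3 Axioms for a Quantum Measure of Uncertainty

Requirements (Q0)–(Q8) translate (R0)–(R8) of [10], and I keep their names.

**(Q0) Functionality.** The measure $\mathcal U$ gives a real number $\mathcal U(m)$, also written $\mathcal U(S)$, to every assignment on every frame.

**(Q1) Label Independency.** A change of coordinates has no effect: $\mathcal U(VS)=\mathcal U(S)$ for every unitary map $V$ between frames.

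**(Q2) Continuity.** If mass $x$ is moved from a focal element $A$ to another nonzero subspace, the resulting uncertainty is continuous in $x\in[0,m(A)]$.

**(Q3) Expansibility.** Unused dimensions have no effect: an assignment on $X$ keeps its uncertainty when regarded as an assignment on $X\oplus X'$. With (Q1), this gives invariance under isometric embeddings.

**(Q4) Subadditivity.** Describing two subsystems separately cannot lower the total uncertainty. For $S\subseteq X_1\otimes X_2$,

$$\mathcal U(S)\le\mathcal U(S{\downarrow}1)+\mathcal U(S{\downarrow}2).$$

**(Q5) Additivity.** For independent systems, $\mathcal U(m\otimes m')=\mathcal U(m)+\mathcal U(m')$.

**(Q6) Monotone Dispensability.** Moving mass from a focal element to a subspace containing it does not lower $\mathcal U$.

**(Q7) Probabilistic Normalization.** Two orthogonal lines of mass $1/2$ each have uncertainty 1.

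**(Q8) Nonspecificity Normalization.** The space $\mathbb C^2$ with mass 1 has uncertainty 1.

The last requirement concerns a situation with no classical counterpart. An event $W$ may have high probability in every state of a focal element $A$ without containing $A$. Observing $W$ replaces $A$ by $P_WA$. If $P_A$ and $P_W$ commute, this is $A\cap W$, as in Dempster's conditioning. The Shannon entropy satisfies $p(W)H(p(\cdot|W))\le H(p)$, and the von Neumann entropy satisfies the corresponding inequality [14]. I ask for the analogous bound, using the probability that all focal elements guarantee.

**(Q9) Conditioning.** Let $W$ be a subspace and $0<c\le1$. If $\|P_W\psi\|^2\ge c$ for every unit vector $\psi$ of every focal element, then

$$c\;\mathcal U(P_WS)\le\mathcal U(S).$$

If $P_W$ commutes with the projections onto the focal elements, the hypothesis forces $S\subseteq W$. Then (Q9) says only that $\mathcal U(S)\ge0$, which holds classically by Theorem 1 of [10].

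## 4 Some Implications of the Requirements

The requirements will be used in the following forms.

**Theorem 1** *Let $\mathcal U$ satisfy (Q0)–(Q8).*

*(a) If $S\subseteq S_1\otimes\dots\otimes S_k$ under some joint distribution, $k\ge1$, then $\mathcal U(S)\le\sum_i\mathcal U(S_i)$.*

*(b) For an integer $a\ge0$, a fixed subspace of dimension $2^a$ has uncertainty $a$. So does a uniform choice among $2^a$ orthogonal lines.*

*(c) For every $m$ and $\delta>0$ there is $\theta>0$ such that $\mathcal U(\tilde m)\le\mathcal U(m)+\delta$ whenever $\tilde m$ is on the same frame and $\tilde m(A)\ge m(A)-\theta$ for all $A$.*

*(d) Let $K_n\subseteq K_n^+$ be nonzero spaces with $\log\dim K_n^+=O(n)$. If $Z_n$ equals $K_n$ with probability tending to one, and $K_n^+$ otherwise, then $\mathcal U(Z_n)\le\log\dim K_n+o(n)$.*

*(e) Assume also (Q9), and let $0<c\le1$. If $g$ is a linear contraction between frames and $\|g\psi\|^2\ge c\|\psi\|^2$ on every focal element, then $c\,\mathcal U(gS)\le\mathcal U(S)$.*

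**Proof.** (a) For $k=1$, move the mass $\Pr(S=A,S_1=A')$ from $A$ to $A'$, one pair at a time, and use (Q6). For $k\ge2$, the marginals of $S$ lie in $S_1$ and in $S_2\otimes\dots\otimes S_k$. Apply (Q4) and induction.

(b) Since $\mathbb C\otimes\mathbb C\cong\mathbb C$, additivity gives the case $a=0$. The other cases are tensor powers of (Q7) and (Q8).

(c) Move a small positive mass from each proper focal element to the whole frame $X$, one after another. By (Q2), this can be done so that the result $m^+$ satisfies $\mathcal U(m^+)\le\mathcal U(m)+\delta$. For small $\theta$ we have $\tilde m(A)\ge m^+(A)$ for all $A\ne X$. Thus $m^+$ arises from $\tilde m$ by moving mass to $X$, and (Q6) applies.

(d) Put $a=\lceil\log\dim K_n\rceil$ and $b=\lceil\log\dim K_n^+\rceil$. Embed $K_n^+$ isometrically in $\mathbb C^{2^a}\otimes(\mathbb C^2)^{\otimes b}$, sending $K_n$ into $\mathbb C^{2^a}\otimes e_0^{\otimes b}$. Then $Z_n$ lies in the product of $\mathbb C^{2^a}$ and $b$ random subspaces, each equal to $\mathbb Ce_0$ when $Z_n=K_n$ and to $\mathbb C^2$ otherwise. By (b) and (c), each of these has uncertainty at most $o(1)$. Apply (a).

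(e) The map $\psi\mapsto g\psi\oplus(I-g^*g)^{1/2}\psi$ is an isometry. Apply it, and then condition on the first summand. ∎

## 5 The Uncertainty Measures $AU_t$

I first construct the measures and verify the requirements for them. Let $\sigma>0$ be a state with orthonormal eigenvectors $e_i$ and eigenvalues $q_i$. Think of $-\log q_i$ as a code length, which a unit vector $\psi$ has with probability $|\langle e_i,\psi\rangle|^2$. The exponential mean of this length is

$$\ell_t(\sigma,\psi)=\frac1t\log\langle\psi,\sigma^{-t}\psi\rangle,\qquad 0<t<\infty.$$

Its limits are the mean length $\ell_0(\sigma,\psi)=-\langle\psi,(\log\sigma)\psi\rangle$ and the greatest length $\ell_\infty(\sigma,\psi)=\max\{-\log q_i:\langle e_i,\psi\rangle\ne0\}$.

**Definition 1** *For $0\le t\le\infty$, let*

$$AU_t(m)=\inf_{\sigma}\sum_A m(A)\max_{\psi\in A,\ \|\psi\|=1}\ell_t(\sigma,\psi),$$

*where the infimum is over all states $\sigma>0$ on the frame.*

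For $0<t<\infty$ this is equivalent to

$$AU_t(m)=\inf_{Q>0}F_t(Q),\qquad F_t(Q)=\log\operatorname{tr}Q^{-1/t}+\frac1t\,\mathbb E\log\lambda(Q,S).\tag{1}$$

Indeed, $F_t$ is unchanged by scaling $Q$, and every $Q>0$ is a multiple of some $\sigma^{-t}$.

**Theorem 2** *The function $t\mapsto AU_t(m)$ is nondecreasing and continuous on $[0,\infty]$, with values in $[0,\log\dim X]$. The number $AU_0(m)$ is the largest entropy of a state compatible with $m$. If $m$ is classical, then $AU_t(m)=AU(m)$ for all $t$.*

**Proof.** Exponential means are nondecreasing in $t$. The bounds follow from $\ell_t\ge0$ and from the choice $\sigma=I/\dim X$.

For $0<t<t'<\infty$,

$$F_{t'}(\sigma^{-t})=\log\operatorname{tr}\sigma^{t/t'}+\frac t{t'}F_t(\sigma^{-t}).$$

Hence $AU_{t'}-AU_t\le(1-t/t')\log\dim X$, which gives continuity on $(0,\infty)$. Continuity at zero holds because, for fixed $\sigma$, $\ell_t$ decreases to $\ell_0$ uniformly in $\psi$.

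For continuity at infinity, take $t_k\to\infty$ and states $\sigma_k$ within $1/k$ of the infimum for $t_k$. Pass to a subsequence along which their eigenvectors $e_i^k$ and eigenvalues $q_i^k$ converge to $e_i$ and $q_i$. If $P_Ae_i\ne0$, then

$$\frac1{t_k}\log\lambda(\sigma_k^{-t_k},A)\ge-\log q_i^k+\frac1{t_k}\log\|P_Ae_i^k\|^2\longrightarrow-\log q_i.$$

Therefore $\lim_{t\to\infty} AU_t(m)\ge\mathbb E\max\{-\log q_i:P_Se_i\ne0\}$. The right side is at least $AU_\infty(m)$, as one sees by mixing $q$ with a vanishing amount of the uniform distribution.

For fixed $\sigma$, the sum defining $AU_0$ is the maximum of $-\operatorname{tr}\rho\log\sigma$ over compatible $\rho$. Minimax gives $AU_0(m)=\max H(\rho)$. For classical $m$, the same argument with diagonal states gives the last equality in

$$AU(m)\le AU_0(m)\le AU_\infty(m)\le\inf_q\mathbb E\max_{e_i\in S}(-\log q_i)=AU(m).\qquad∎$$

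To prove additivity we need to recognize the optimal state. Fix $0<t<\infty$ and write $\lambda_S=\lambda(\sigma^{-t},S)$. Call $\sigma>0$ *balanced* for $m$ if there is a random unit vector $u\in S$ with $\langle u,\sigma^{-t}u\rangle=\lambda_S$ such that

$$\mathbb E\,vv^*=\sigma,\qquad\text{where } v=\lambda_S^{-1/2}\sigma^{-t/2}u.\tag{2}$$

Note that $v$ is a unit vector.

**Theorem 3** *Let $0<t<\infty$. If the focal elements span $X$, a balanced state exists. Every balanced state attains the infimum in Definition 1.*

**Proof.** If the focal elements span $X$, there is $c>0$ such that every unit vector $e$ has $\|P_Ae\|^2\ge c$ for some focal $A$. If $q$ is the least eigenvalue of $\sigma$, then some $\lambda_A$ is at least $cq^{-t}$, and all are at least one. So the infimum is attained at some $\sigma>0$.

Put $Q=\sigma^{-t}$, and let $B$ be Hermitian. The right derivative of $F_t(Q^{1/2}(I+\varepsilon B)Q^{1/2})$ at zero is nonnegative. This reads

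$$\operatorname{tr}\sigma B\le\mathbb E\max\{\langle v,Bv\rangle:v\in V_S,\ \|v\|=1\},$$

where $V_A$ is the image under $Q^{1/2}$ of the top eigenspace of the compression of $Q$ to $A$. The right side is the support function of the compact convex set of states $\sum m(A)\rho_A$ with $\rho_A$ supported in $V_A$. Hence $\sigma$ belongs to this set. Diagonalizing each $\rho_A$ gives (2).

Conversely, let $\sigma$ be balanced. Any $Q'>0$ can be written as $\sigma^{-t/2}2^B\sigma^{-t/2}$ with $B$ Hermitian. By Jensen's inequality,

$$\mathbb E\log\lambda(Q',S)\ge\mathbb E\log\big(\lambda_S\langle v,2^Bv\rangle\big)\ge\mathbb E\log\lambda_S+\operatorname{tr}\sigma B.\tag{3}$$

Use an eigenbasis of $\sigma$ with $q_1\ge\dots\ge q_d$, and let $g_1\ge\dots\ge g_d$ be the eigenvalues of $(Q')^{-1}=\sigma^{t/2}2^{-B}\sigma^{t/2}$. The leading $k\times k$ minor of $2^{-B}$ is at least $2^{-(B_{11}+\dots+B_{kk})}$. To see this, diagonalize that block and apply Jensen's inequality to each diagonal entry. By interlacing, the leading minor of $(Q')^{-1}$ is at most $g_1\cdots g_k$. Thus

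$$\sum_{i\le k}(\log g_i-t\log q_i+B_{ii})\ge0.$$

Multiply by $q_k-q_{k+1}$, with $q_{d+1}=0$, and sum over $k$. Together with concavity of the logarithm, this gives

$$\log\sum_i g_i^{1/t}\ge\sum_iq_i\log\frac{g_i^{1/t}}{q_i}\ge-\frac1t\operatorname{tr}\sigma B.\tag{4}$$

From (3) and (4), $F_t(Q')\ge\frac1t\mathbb E\log\lambda_S=F_t(\sigma^{-t})$. ∎

**Theorem 4** *For every $t\in[0,\infty]$, the measure $AU_t$ satisfies (Q0)–(Q9).*

**Proof.** Requirements (Q0), (Q1) and (Q6) are immediate, and Theorem 2 gives (Q7) and (Q8). Along a transfer of mass, $AU_t$ is a bounded infimum of affine functions. It is therefore concave and upper semicontinuous on a closed interval, which gives (Q2). The remaining requirements pass to limits in $t$, so assume $0<t<\infty$.

For (Q3), compress an operator $Q>0$ from $X\oplus X'$ to $X$. This preserves $\lambda(Q,S)$ and, by interlacing, does not raise $\operatorname{tr}Q^{-1/t}$. In the other direction, extend an operator on $X$ by $sI$ on $X'$ and let $s\to\infty$.

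For (Q4), take $Q=Q_1\otimes Q_2$ in (1) and use $S\subseteq(S{\downarrow}1)\otimes(S{\downarrow}2)$.

For (Q5), we may assume by (Q3) that the focal elements span their frames. The tensor product of balanced states is balanced for the product assignment, so Theorem 3 applies.

It remains to prove (Q9). We may assume $\dim X\ge2$, so that $Q=\sigma^{-t}>I$ for every state $\sigma>0$. Let $N=(Q-I)^{-1}$, let $N_1$ be its compression to $W$, and put $Q_1=I+N_1^{-1}$ on $W$. The function $y\mapsto(1+1/y)^{-1/t}$ is increasing, so interlacing gives

$$\operatorname{tr}Q_1^{-1/t}\le\operatorname{tr}Q^{-1/t}=1.$$

Moreover, restricting the following maximum to $y\in W$ gives

$$\langle\psi,N^{-1}\psi\rangle=\max_y\big(2\operatorname{Re}\langle y,\psi\rangle-\langle y,Ny\rangle\big)\ge\langle P_W\psi,N_1^{-1}P_W\psi\rangle.$$

For a focal $A$, choose a unit $\psi\in A$ such that $P_W\psi$, once normalized, attains $\lambda_1=\lambda(Q_1,P_WA)$. Then

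$$\lambda(Q,A)\ge1+c(\lambda_1-1)\ge\lambda_1^{\,c}.$$

Hence $F_t(Q)\ge\frac ct\mathbb E\log\lambda(Q_1,P_WS)\ge c\,AU_t(P_WS)$. Take the infimum over $\sigma$. ∎

The next result shows that these measures differ from one another. For a probability vector $p$, let $m_p$ be the law of the line spanned by $\sum_i\epsilon_i\sqrt{p_i}\,e_i$, where the $\epsilon_i$ are independent uniform signs. Its only compatible state is $\operatorname{diag}(p)$.

**Theorem 5** *For $0\le t\le\infty$, $AU_t(m_p)$ is the Rényi entropy of order $\alpha=1/(1+t)$,*

$$H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha,$$

*understood as the Shannon entropy for $\alpha=1$ and as the logarithm of the support size for $\alpha=0$.*

**Proof.** We may assume that all $p_i>0$ and $0<t<\infty$. Put $z=\sum p_i^\alpha$, $q_i=p_i^\alpha/z$ and $\sigma=\operatorname{diag}(q)$. Then $\lambda_S=\sum p_iq_i^{-t}=z^{1+t}$, and the vector in (2) is $v=\sum\epsilon_i\sqrt{q_i}\,e_i$. So $\sigma$ is balanced, and $AU_t(m_p)=\frac{1+t}t\log z$. ∎

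## 6 Covering and Packing

For $x\ge0$, define

$$r_m(x)=\inf_{0<t<\infty}\Big(AU_t(m)+\frac xt\Big).$$

This function is nondecreasing, concave and upper semicontinuous, hence continuous. We have $r_m(0)=AU_0(m)$. Also $r_m(x)\to AU_\infty(m)$ as $x\to\infty$, because

$$\min(AU_s(m),x/s)\le r_m(x)\le AU_\infty(m)\quad\text{for all }0<s<\infty.$$

I show that $r_m(x)$ is both a rate at which $S^{(n)}$ can be approximated by a fixed subspace and a rate at which independent vectors can be drawn from it.

**Theorem 6** *(a) If $x>0$ and $R>r_m(x)$, there are subspaces $T_n$ of dimension at most $2^{nR}$ such that, with probability tending to one,*

$$\operatorname{dist}(\psi,T_n)^2\le2^{-nx}\|\psi\|^2\quad\text{for all }\psi\in S^{(n)}.$$

*(b) If $R>AU_\infty(m)$, there are subspaces $T_n$ of dimension at most $2^{nR}$ that contain $S^{(n)}$ with probability tending to one.*

**Proof.** In both cases we choose a state $\sigma$, and let $T_n$ be spanned by the eigenvectors of $\sigma^{\otimes n}$ with eigenvalue at least $2^{-nR}$. This gives the bound on the dimension.

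For (a), choose $t$ and $\sigma$ with $\mathbb E\log\lambda(\sigma^{-t},S)<tR-x$. By the law of large numbers, $\lambda((\sigma^{\otimes n})^{-t},S^{(n)})\le2^{n(tR-x)}$ with probability tending to one. The claim follows from $(\sigma^{\otimes n})^{-t}\ge2^{ntR}(I-P_{T_n})$.

For (b), choose $\sigma$ with $\mathbb E\,L_S<R$, where $L_A=\max\{-\log q_i:P_Ae_i\ne0\}$. Each $A$ lies in the span of the $e_i$ with $q_i\ge2^{-L_A}$. So $S_1\otimes\dots\otimes S_n\subseteq T_n$ whenever $\sum_kL_{S_k}\le nR$, an event whose probability tends to one. ∎

For packing I need a random version of the restricted invertibility theorem. Its proof is the barrier argument of Spielman and Srivastava [20].

**Theorem 7** *Let $0<\eta<1/4$, and let $w_1,\dots,w_d$ be independent copies of a random vector $w$ with $\mathbb E\,ww^*\le\kappa I$ and $\Pr(\|w\|^2<1-\eta)\le\theta$. There is a random set $C\subseteq\{1,\dots,d\}$ such that $(w_j)_{j\in C}$ is $(1-4\eta)$-independent and*

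$$\mathbb E\,(d-|C|)\le d\,(\theta+4\kappa d/\eta^2).$$

**Proof.** Put $\delta=\eta/d$ and $a_k=1-3\eta-k\delta$. Examine the vectors in order. After $k$ steps, the Gram matrix $\Gamma$ of the accepted vectors will satisfy

$$\Gamma>a_kI,\qquad\Phi_k:=\operatorname{tr}(\Gamma-a_kI)^{-1}\le2k/\eta.$$

This is trivial for $k=0$, when the matrix is empty.

At the next step, put $G=(\Gamma-a_{k+1}I)^{-1}$. Applying $1/y\ge1/(y+\delta)+\delta/(y+\delta)^2$ to the eigenvalues of $\Gamma-a_kI$ gives

$$\operatorname{tr}G+\delta\operatorname{tr}G^2\le\Phi_k.\tag{5}$$

Let $b$ be the column of inner products of the accepted vectors with $w_{k+1}$. Accept $w_{k+1}$ if

$$\|w_{k+1}\|^2\ge1-\eta,\qquad b^*Gb\le\eta,\qquad b^*G^2b\le1+\eta\delta\operatorname{tr}G^2.$$

Given the past, $\mathbb E\,bb^*\le\kappa\Gamma\le\kappa(G^{-1}+I)$. Hence

$$\mathbb E\,b^*Gb\le3\kappa d/\eta,\qquad \mathbb E\,b^*G^2b\le\kappa(2d/\eta+\operatorname{tr}G^2).$$

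By the hypothesis and Markov's inequality, the three tests fail with probabilities at most $\theta$, $3\kappa d/\eta^2$ and $\kappa d/\eta^2$.

After a rejection, $\Phi_{k+1}=\operatorname{tr}G\le\Phi_k$. After an acceptance, the Schur complement $s=\|w_{k+1}\|^2-a_{k+1}-b^*Gb$ is at least $\eta$. So the new Gram matrix exceeds $a_{k+1}I$, and block inversion with (5) gives

$$\Phi_{k+1}=\operatorname{tr}G+\frac{1+b^*G^2b}s\le\Phi_k+\frac2\eta.$$

This completes the induction, and $a_d=1-4\eta$. ∎

**Theorem 8** *Let $x\ge0$, $R<r_m(x)$ and $0<\eta<1$. Put $\gamma=1-\eta$ if $x=0$, and $\gamma=2^{-nx}$ if $x>0$. There are numbers $\theta_n\to0$ and, for each $n$, a random unit vector $u\in S^{(n)}$ with the following property. From any number $d\le2^{nR}$ of independent copies of $u$, one can obtain a $\gamma$-independent family by discarding on average at most $\theta_nd$ of them.*

**Proof.** We may assume that the focal elements span the frame and that $n$ is large.

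*The case $x=0$.* Choose a random unit vector in $S$ whose average state $\rho$ has entropy $AU_0(m)$, and let $u$ be the tensor product of $n$ independent copies. Fix $R<R'<H(\rho)$. Let $\Pi$ project onto the eigenvectors of $\rho^{\otimes n}$ with eigenvalue at most $2^{-nR'}$, and put $w=\Pi u$.

Then $\mathbb E\,ww^*\le2^{-nR'}I$ and $\|w\|\le1$. By the law of large numbers, $\mathbb E\|w\|^2=\operatorname{tr}\rho^{\otimes n}\Pi\to1$. Apply Theorem 7 with $\eta/4$ in place of $\eta$, and use $\|\sum a_ju_j\|\ge\|\sum a_jw_j\|$.

*The case $x>0$.* For $0<t<\infty$ take a balanced state $\sigma_t$, and put

$$R_t=H(\sigma_t),\qquad x_t=t\,(R_t-AU_t(m)).$$

In (2), $\|u\|=1$ gives $\log\lambda_S=-\log\langle v,\sigma_t^{\,t}v\rangle\le-t\langle v,(\log\sigma_t)v\rangle$. Averaging shows that $AU_t(m)\le R_t$. Thus $0\le x_t\le t\log\dim X$.

Some finite convex combination $(\bar x,\bar R)$ of the points $(x_t,R_t)$ has $\bar x<x$ and $\bar R>R$. Otherwise, separation gives $a,b\ge0$, not both zero, with

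$$aR_t-bx_t\le aR-bx\quad\text{for all }t.$$

If $a=0$, this contradicts $x_t\to0$ as $t\to0$. If $b=0$, it gives $r_m(x)\le AU_\infty(m)\le R$. If both are positive, $t=a/b$ gives $AU_t(m)+x/t\le R$. The last two conclusions contradict $R<r_m(x)$.

Choose $t_1,\dots,t_n$ among the parameters of this combination, with frequencies tending to its weights. In the $k$-th factor of $S^{(n)}$, independently of the others, choose the vectors of (2) for $t_k$. Let $u,v$ be their tensor products, and let $\lambda$ be the product of the corresponding numbers $\lambda_S$. Then

$$u=\sqrt\lambda\,\Theta^{1/2}v,\qquad\Theta=\bigotimes_k\sigma_{t_k}^{\,t_k},\qquad\mathbb E\,vv^*=\sigma:=\bigotimes_k\sigma_{t_k}.$$

Fix $\delta>0$ with $\bar R-\delta>R$ and $\bar x+2\delta<x$. Let $\Pi$ project onto the common eigenvectors of $\sigma$ and $\Theta$ on which

$$\sigma\le2^{-n(\bar R-\delta)},\qquad\Theta\ge2^{-\sum_kt_kR_{t_k}-n\delta}.$$

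Put $w=\Pi v$ if $\log\lambda\ge\sum_kt_kAU_{t_k}(m)-n\delta$, and $w=0$ otherwise.

Each of these three conditions asks that a sum of independent bounded variables deviate from its mean, in one direction, by at most $n\delta+o(n)$. For the first two, the distribution is that of the eigenvectors weighted by the eigenvalues of $\sigma$. Hence $\mathbb E\|w\|^2\to1$. Also $\|w\|\le1$ and $\mathbb E\,ww^*\le2^{-n(\bar R-\delta)}I$.

Theorem 7 now gives a set $C$, missing a vanishing expected fraction of the indices, on which the $w_j$ are $(1-\eta)$-independent. In particular they are nonzero. Therefore

$$\Big\|\sum_{j\in C}a_ju_j\Big\|^2\ge2^{-\sum_kt_kR_{t_k}-n\delta}\Big\|\sum_{j\in C}a_j\sqrt{\lambda_j}\,w_j\Big\|^2\ge(1-\eta)\,2^{-\sum_kx_{t_k}-2n\delta}\sum_{j\in C}|a_j|^2.$$

The last coefficient exceeds $2^{-nx}$ for large $n$. ∎

## 7 Characterization of the Uncertainty Measures

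The main step is to show that the measures $AU_t$ control every other measure. The idea is to store a vector from $m^{\otimes n}$, together with a random index, in a focal element of $m'^{\otimes n}$ and an auxiliary space. The auxiliary space is paid for as nonspecificity, and the index is recovered as randomness. By (Q7) and (Q8), the two amounts cancel.

**Theorem 9** *Let $\mathcal U$ satisfy (Q0)–(Q9). If $AU_t(m)\le AU_t(m')$ for all $t\in[0,\infty]$, then $\mathcal U(m)\le\mathcal U(m')$.*

**Proof.** It suffices to treat the case $AU_t(m)+1\le AU_t(m')$ for all $t$. Indeed, applying that case to $m^{\otimes k}$ and $m'^{\otimes k}\otimes\mathbb C^2$ gives $k\,\mathcal U(m)\le k\,\mathcal U(m')+1$ for every $k$.

Let $X,X'$ be the frames and write $r=r_m$, so that $r+1\le r_{m'}$. Choose $h>0$ and an integer $L\ge1$ with

$$r(x+2h)\le r(x)+\tfrac14\ \text{ for all }x\ge0,\qquad AU_\infty(m)\le r(Lh)+\tfrac14.$$

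Fix $0<\eta<1$, and let $n$ be large. For $0\le l\le L$ put

$$d_l=2^{\lceil n(r(lh)+1/2)\rceil},\qquad M=d_L.$$

Each $d_l$ divides $M$. Put also $\gamma_0=1-\eta$, and $\gamma_l=2^{-nlh}$ for $l\ge1$.

*Step 1: layers for $m$.* Let $S$ have law $m^{\otimes n}$. Theorem 6 gives subspaces $T_0,\dots,T_L$ with $\dim T_l\le d_l$. For $l<L$ we use part (a) with $x=(l+2)h$, and for $l=L$ we use part (b). Call $S$ *good* if all these conclusions hold. This has probability tending to one.

Let $W_0=T_0$, and let $W_l$ be the orthogonal complement of $T_0+\dots+T_{l-1}$ in $T_0+\dots+T_l$. The $W_l$ are mutually orthogonal and $\dim W_l\le d_l$. Write $\psi_l=P_{W_l}\psi$. Since $W_l\perp T_{l-1}$, every vector $\psi$ of a good $S$ satisfies

$$\psi=\sum_{l=0}^L\psi_l,\qquad\|\psi_l\|^2\le2^{-nh}\gamma_l\|\psi\|^2\quad(l\ge1).\tag{6}$$

*Step 2: a code for $m'$.* Draw $S'_1,\dots,S'_M$ independently from $m'^{\otimes n}$. For each $l$, draw unit vectors $u_j^l\in S'_j$ as in Theorem 8, with $x=lh$ and $R=r(lh)+3/4$.

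For each $l$, cut $\{1,\dots,M\}$ into $M/d_l$ consecutive blocks of size $d_l$. In each block, Theorem 8 selects a subset on which the $u_j^l$ are $\gamma_l$-independent. Call these subsets the *cells of level $l$*, and denote their family by $\mathcal C_l$. Call $j$ *good* if it lies in a cell of every level. The expected fraction of indices that are not good tends to zero.

Since $M\ge2^{n/2}$, Chebyshev's inequality shows that, with probability tending to one, in each of the $n$ tensor positions every focal element $A$ of $m'$ occurs with frequency within $1/n$ of $m'(A)$. Fix an outcome with this property in which all but a fraction $o(1)$ of the indices are good.

Let $J$ be uniform on $\{1,\dots,M\}$ and independent of $S$. By Theorem 1(a) and (c),

$$\mathcal U(S'_J)\le n\,\mathcal U(m')+o(n).\tag{7}$$

*Step 3: the decoder.* Add singletons to $\mathcal C_0$ to obtain a partition $\mathcal C_0^+$ of all the indices. A single unit vector is $\gamma_0$-independent, so these singletons can also serve as cells of level 0.

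For each cell $C$ of level $l$, define $D_{l,C}:X'^{\otimes n}\to\mathbb C^M$ by

$$D_{l,C}\,u_j^l=\sqrt{\gamma_l}\,e_j\quad(j\in C),$$

and by zero on the orthogonal complement of these vectors. By $\gamma_l$-independence, this is a well-defined contraction.

Form the external direct sums

$$K=\bigoplus_{l=0}^L\bigoplus_{C\in\mathcal C_l}W_l\ \subseteq\ K^+=\bigoplus_{C\in\mathcal C_0^+}X^{\otimes n}\ \oplus\ \bigoplus_{l=1}^L\bigoplus_{C\in\mathcal C_l}W_l.$$

Then $\dim K\le(L+1)M$ and $\log\dim K^+=O(n)$. Write $[\psi]_{l,C}$ for $\psi$ placed in the summand $(l,C)$. The rule

$$y\otimes[\psi]_{l,C}\longmapsto D_{l,C}\,y\otimes\psi$$

defines a map $g_0$ on the part of $X'^{\otimes n}\otimes K^+$ with $l=0$, and a map $g_1$ on the part with $l\ge1$. Both take values in $\mathbb C^M\otimes X^{\otimes n}$.

Each of $g_0,g_1$ sends different summands to orthogonal subspaces, because cells of one level are disjoint and the $W_l$ are orthogonal. So both are contractions. By the Cauchy-Schwarz inequality, so is

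$$g(y_0\oplus y_1)=\sqrt{1-\eta}\;g_0y_0+\sqrt\eta\;g_1y_1.$$

*Step 4: the encoder.* Let $C_l$ denote the cell of level $l$ containing $J$. If $S$ and $J$ are both good, put $Z=K$ and define, for $\psi\in S$,

$$\iota(\psi)=\frac1{1-\eta}\,u_J^0\otimes[\psi_0]_{0,C_0}+\sum_{l=1}^L\frac1{\sqrt{\eta\gamma_l}}\,u_J^l\otimes[\psi_l]_{l,C_l}.$$

Otherwise, put $Z=K^+$ and

$$\iota(\psi)=\frac1{1-\eta}\,u_J^0\otimes[\psi]_{0,C_0}.$$

In both cases $\iota$ is linear, $\iota(\psi)\in S'_J\otimes Z$, and $g\,\iota(\psi)=e_J\otimes\psi$. By (6), for large $n$,

$$\|\iota(\psi)\|^2\le\Big((1-\eta)^{-2}+\frac L\eta2^{-nh}\Big)\|\psi\|^2\le(1-\eta)^{-3}\|\psi\|^2.$$

Thus Theorem 1(e) applies to $g$ and the random subspace $Y=\iota(S)$, with $c=(1-\eta)^3$.

*Step 5: the comparison.* The image $gY=\mathbb Ce_J\otimes S$ has uncertainty $\log M+n\,\mathcal U(m)$, by (Q5) and Theorem 1(b). Using Theorem 1(e), (a), (d) and inequality (7), we get

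$$c\,\big(\log M+n\,\mathcal U(m)\big)\le\mathcal U(Y)\le\mathcal U(S'_J)+\mathcal U(Z)\le n\,\mathcal U(m')+\log M+o(n).$$

Divide by $n$ and let $n\to\infty$. The ratio $(\log M)/n$ tends to $r(Lh)+1/2$, which does not depend on $\eta$. Letting $\eta\to0$ gives $\mathcal U(m)\le\mathcal U(m')$. ∎

**Theorem 10** *A mapping $\mathcal U$ satisfies (Q0)–(Q9) if and only if there is a Borel probability measure $\mu$ on $[0,\infty]$ such that, for every assignment $m$,*

$$\mathcal U(m)=\int AU_t(m)\,d\mu(t).$$

*The measure $\mu$ is unique.*

**Proof.** Every such integral satisfies the requirements by Theorem 4, with bounded convergence giving (Q2).

Conversely, let $\mathcal U$ satisfy them, and write $f_m(t)=AU_t(m)$. By additivity and Theorem 2, the functions $(f_m-f_{m'})/k$, with $k$ a positive integer, form a vector space over $\mathbb Q$ inside $C[0,\infty]$. It contains the constant 1. Define

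$$\Lambda\Big(\frac{f_m-f_{m'}}k\Big)=\frac{\mathcal U(m)-\mathcal U(m')}k.$$

After clearing denominators and moving terms, a pointwise inequality between two such functions becomes a comparison of two tensor products. So Theorem 9 shows that $\Lambda$ is well defined and order preserving. It is $\mathbb Q$-linear and $\Lambda(1)=1$, whence $|\Lambda(f)|\le\|f\|_\infty$.

Extend $\Lambda$ by continuity to the closure of its domain, which is a real subspace. Then extend it to $C[0,\infty]$ by the Hahn-Banach theorem. A functional of norm one with $\Lambda(1)=1$ is positive, and the Riesz theorem supplies $\mu$.

For uniqueness, fix $a>0$. Let $p^{(n)}$ have one entry $1-2^{-an}$ and $2^n$ further equal entries. By Theorem 5,

$$\frac1nAU_t(m_{p^{(n)}})\longrightarrow(1-a/t)_+$$

boundedly, where the limit is read as 0 at $t=0$ and as 1 at $t=\infty$. Hence $\mathcal U$ determines $\int(b-1/t)_+\,d\mu(t)$ for every $b>0$. The right derivative of this integral in $b$ is $\mu([1/b,\infty])$, and these numbers determine $\mu$. ∎

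The first part of the next corollary is the quantum form of Harmanec's minimality theorem. The second part says that one more normalization restores uniqueness.

**Corollary 11** *Let $\mathcal U$ satisfy (Q0)–(Q9), and let $\mu$ represent it.*

*(a) $AU_0\le\mathcal U\le AU_\infty$, and $\mathcal U=AU$ on classical assignments.*

*(b) Fix a probability vector $p$ that is not uniform on its support. Then $\mathcal U=AU_0$ if and only if $\mathcal U(m_p)$ is the Shannon entropy of $p$. In particular, $\mathcal U=AU_0$ if its value on assignments of lines depends only on their compatible state.*

*(c) $\mathcal U$ is continuous on every frame under weak convergence of the law of $P_S$ if and only if $\mu(\{\infty\})=0$.*

**Proof.** Part (a) follows from Theorems 2 and 10.

For (b), $H_\alpha(p)>H_1(p)$ for all $\alpha<1$. So by Theorem 5, the stated value forces $\mu$ to be concentrated at zero. The last claim follows because $m_p$ has the same compatible state as the classical distribution $p$.

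For (c), let $t<\infty$. Replacing $\sigma$ by $(1-\delta)\sigma+\delta I/\dim X$ raises $\ell_t$ by at most $-\log(1-\delta)$. Thus $AU_t$ is a uniform limit of minima of jointly continuous functions over compact sets of states, and so is continuous. Bounded convergence gives one implication. For the other, take $p=(1-\varepsilon,\varepsilon)$ and let $\varepsilon\to0$. Then $m_p$ tends to a fixed line, while $\mathcal U(m_p)\ge\mu(\{\infty\})$. ∎

Finally, I show that the conditioning requirement is needed. The example is the member $t=-1$ of the same formula.

**Theorem 12** *The measure*

$$V(m)=\inf_\sigma\ \mathbb E\Big[-\log\min_{\psi\in S,\ \|\psi\|=1}\langle\psi,\sigma\psi\rangle\Big],$$

*with the infimum over all states, satisfies (Q0)–(Q8) but not (Q9). Moreover, $V(m)<AU_0(m)$ for some $m$.*

**Proof.** Restricting to $\sigma>0$ does not change the infimum, so (Q0)–(Q2), (Q4) and (Q6) follow as in Theorem 4. For (Q3), compress and renormalize a state in one direction, and extend it by zero in the other. In (Q7) and (Q8), the state $I/2$ is optimal.

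For (Q5), take a minimizing state $\sigma$, which exists by compactness and lower semicontinuity. Let $\nu_S>0$ be the inner minimum. Differentiating toward an arbitrary state $\tau$ gives

$$\mathbb E\min_u\frac{\langle u,\tau u\rangle}{\nu_S}\le1,$$

where $u$ ranges over the unit vectors of $S$ attaining $\nu_S$. By minimax, some random choice of these vectors satisfies $\mathbb E[uu^*/\nu_S]\le I$. Choose $u',\nu'_{S'}$ likewise and independently for $m'$. For every state $\tau$ on the product frame, Jensen's inequality gives

$$\mathbb E\log\frac{\langle u\otimes u',\tau(u\otimes u')\rangle}{\nu_S\,\nu'_{S'}}\le0.$$

Thus $V(m\otimes m')\ge V(m)+V(m')$, and (Q4) gives the reverse inequality.

Now let $m$ be uniform on the eight lines spanned by $e_0+e_j$, $1\le j\le8$. The state $e_0e_0^*$ shows that $V(m)\le1$. Conditioning on $e_0^\perp$ has $c=1/2$ and produces eight orthogonal lines, of uncertainty 3. So $V$ violates (Q9), while (Q9) for $AU_0$ gives $AU_0(m)\ge3/2$. ∎

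## 8 Conclusion

For finitely supported evidence on finite-dimensional Hilbert spaces, requirements (Q0)–(Q9) leave exactly one thing free: a probability distribution on the parameter $t$. This parameter expresses how heavily the long components of a superposed description are weighted. Classical evidence cannot detect it, and there all the measures coincide with $AU$. The maximal von Neumann entropy can be justified either as the smallest of them or by fixing its value on one equiprobable pair of distinct nonorthogonal lines.

I have not classified the measures that satisfy (Q0)–(Q8) alone. Theorem 12 shows that they form a strictly larger class, whose description remains open.
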